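# Randomized Strategyproof Mechanisms for Intergroup and Intragroup Fairness in Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider placing one facility on the real line for agents with private locations and public group memberships. Zhou, Li and Chan introduced two objectives of intergroup and intragroup fairness, $IIF_1$ and $IIF_2$, which add the envy inside a group to the average group cost. They showed that the best deterministic strategyproof approximation ratio is 4, and that it is attained by a Pareto efficient mechanism that ignores the groups. We ask whether efficiency and ignoring the groups remain harmless for mechanisms that are strategyproof in expectation. For $IIF_2$ neither is harmless, and we determine the exact loss from each. Over all numbers of agents and groups, the best ratio is $5/2$ for ex post efficient mechanisms and $7/3$ for mechanisms that ignore the groups, while the infimum over all mechanisms is $9/4$. For $IIF_1$, the best ex post efficient ratio is also $5/2$, and the unrestricted infimum lies between $2$ and $7/3$.

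## 1 Introduction

In facility location problems without money [Procaccia and Tennenholtz, 2009], agents report points on a line, a mechanism places a facility, and each agent's cost is her distance to it. Zhou, Li and Chan [2022] divided the agents into groups and proposed *intergroup and intragroup fairness* (IIF). A location is good in this sense if every group has a low average cost and the members of each group have similar costs. They proved that locating at the $k$-th agent is optimal among deterministic strategyproof mechanisms, with ratio 4.

That mechanism has two attractive properties. It is *ex post efficient*: the facility always lies between the extreme agents. It is also *group-blind*: it never reads attributes such as ethnicity or age. One might expect efficiency to be free in general, since moving an outlying facility to the nearest agent improves both IIF objectives and every agent's cost. We ask the following question.

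> *With randomization, can the fairest strategyproof mechanism still be efficient, and can it still be blind to the groups?*

**Our Key Challenges and Contribution.** The IIF objectives are not convex in the facility's location, and they are not monotone in the agents' costs. A mechanism must therefore exploit inequality inside a group without rewarding agents who fake it or hide it. A lower bound must handle arbitrary lotteries on the whole line, with arbitrary dependence on the groups. To our knowledge, the only earlier bounds for randomized mechanisms are the upper bound of 4 and the lower bound of $3/2$ inherited from the maximum cost. Table 1 lists our bounds.

| Randomized mechanisms | $IIF_1$ LB | $IIF_1$ UB | $IIF_2$ LB | $IIF_2$ UB |
|---|---|---|---|---|
| Ex post efficient | $5/2$ | $5/2$ | $5/2$ | $5/2$ |
| Group-blind | $2$ | $7/3$ | $7/3$ | $7/3$ |
| Unrestricted | $2$ | $7/3$ | $9/4$ | $9/4+\varepsilon$ |

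*Table 1: Lower bounds (LB) and upper bounds (UB), in the worst case over all numbers of agents and groups.*

- Our main result is that the infimum of the ratios achievable for $IIF_2$ is exactly $9/4$. The upper bound comes from a new Surcharge Mechanism, whose lottery is read off the upper envelope of $2n+2$ lines.
- For $IIF_2$, every mechanism with ratio below $7/3$ must use the groups, although they are useless in the deterministic worst case.
- For both objectives, every mechanism with ratio below $5/2$ must sometimes choose a Pareto dominated location.

**Related Work.** Marsh and Schilling [1994] review equity measures for facility location, and Chan et al. [2021] survey the mechanism design literature. The closest work is Zhou et al. [2022], which studies randomization for the maximum total and maximum average group costs, but not for IIF. The optimal deterministic ratio for those two costs is now known to be 2; see Guo and Zhou [2026] and the references there.

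Our efficient mechanism is the lottery of Procaccia and Tennenholtz [2009]. Cai, Filos-Ratsikas and Tang [2016] introduced the idea of moving its outer points beyond the agents in order to reduce envy. Our group-blind mechanism is of their kind, so for these two mechanisms only the analysis is new. Feigenbaum, Sethuraman and Ye [2017] characterize shift and scale invariant strategyproof lotteries for two agents. Our Lemma 5 recovers an inequality of the same kind without assuming invariance. Like Zhou et al., we evaluate a lottery by the expected value of the objective. Barak and Talgam-Cohen [2026] compare this convention with the ex ante one for the maximum cost.

## 2 Preliminary

### 2.1 The Model and the IIF Objectives

There are $n$ agents with private locations $x_i\in\mathbb R$, partitioned into public groups $G_1,\dots,G_m$. A mechanism maps each profile of locations and groups to a random location $Y\in\mathbb R$. It is **strategyproof** if no agent $i$ can lower $\mathbb E|Y-x_i|$ by misreporting her location, whatever the others report.

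Write $\ell=\min_i x_i$, $r=\max_i x_i$, $o=(\ell+r)/2$, and
$$M(y)=\max\{r-y,\ y-\ell\}.$$
A mechanism is **ex post efficient** if $Y\in[\ell,r]$ almost surely. It is **group-blind** if its lottery depends only on $(x_1,\dots,x_n)$. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

Let $avgc_j(y)$, $maxc_j(y)$ and $minc_j(y)$ be the average, largest and smallest distance from $y$ to a member of $G_j$. The objectives are
$$IIF_1(y)=\max_j avgc_j(y)+\max_j\{maxc_j(y)-minc_j(y)\},$$
$$IIF_2(y)=\max_j\{avgc_j(y)+maxc_j(y)-minc_j(y)\}.$$
A mechanism has approximation ratio at most $\rho$ for an objective $\Phi$ if $\mathbb E\Phi(Y)\le\rho\min_y\Phi(y)$ on every profile, of every size.

**Lemma 1.** *We have $M\le IIF_2\le IIF_1\le 2M$. Both objectives are 3-Lipschitz, with slope $-1$ on $(-\infty,\ell]$ and slope $1$ on $[r,\infty)$.*

*Proof.* We have $0\le minc_j\le avgc_j\le maxc_j$ and $\max_j maxc_j=M$. Each of the three group costs is 1-Lipschitz. Outside $[\ell,r]$, all agents' distances change at the same rate. ∎

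### 2.2 Cost Curves

The **cost curve** of a lottery is $K(t)=\mathbb E|Y-t|$. It is convex and 1-Lipschitz, and its right derivative is $2\Pr[Y\le t]-1$. Describing a distribution by this function is classical; see, e.g., Chacon [1977].

Conversely, let $K$ be convex and piecewise linear with finitely many pieces, and suppose $K(t)=|t-o|$ for large $|t|$. Give each breakpoint a probability equal to half the jump in slope there. This lottery has cost curve $K$. Indeed, the two functions have the same slopes, and for each of them the values at $t$ and $-t$ sum to $2t$ when $t$ is large.

## 3 Mechanism Design for IIF Objectives

We start with two group-blind mechanisms. The first is also ex post efficient.

**Randomized Mechanism (RM)** [Procaccia and Tennenholtz, 2009]. *Choose $o$ with probability $1/2$, and each of $\ell$ and $r$ with probability $1/4$.*

**Wide Randomized Mechanism (WRM)** (after Cai et al. [2016]). *Choose $o$ with probability $2/3$, and each of $o\pm(r-\ell)$ with probability $1/6$.*

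Their cost curves are $\max\{|t-o|,\beta M(t)\}$ with $\beta=1/2$ and $\beta=2/3$, respectively. A truthful agent at $t$ has cost $\beta M(t)$. Here $M(t)$ is her distance to the farthest report, and a misreport cannot lower it. Hence both mechanisms are strategyproof.

Our new mechanism starts from $\beta=3/4$ and adds lines to the maximum. Define
$$\varphi(X)=\begin{cases}X,&X\le1,\\ (3-X^{-2})/2,&X\ge1.\end{cases}$$
This function is increasing, concave, continuously differentiable, and at most $3/2$.

**Surcharge Mechanism ($\varepsilon$-SM).** *Fix $0<\varepsilon<1$. For each agent $i$, with $u=x_i$ and $i\in G_j$, let*
$$\xi_i=\frac1{|G_j|}\sum_{k\in G_j}(x_k-u)^+-\Big(r-\max_{k\in G_j}x_k\Big),\qquad h_i=\min\Big\{\frac{\xi_i^+}{2},\ \frac{r-u}{4}\Big\}.$$
*If $h_i=0$, let $g_i\equiv0$. Otherwise, let $g_i$ be the tangent line at $t=\ell$ of the concave function $t\mapsto h_i\,\varphi\big(\frac{u-t}{r-u}\big)$. Put*
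$$\Lambda_i(t)=\tfrac34(r-t)+(1-\varepsilon)g_i(t),$$
*and define its mirror version by $\bar\Lambda_i(t;x)=\Lambda_i(-t;-x)$. Output the lottery with cost curve*
$$K(t)=\max\Big\{|t-o|,\ \max_i\Lambda_i(t),\ \max_i\bar\Lambda_i(t)\Big\}.$$

We call $g_i$ a *surcharge*. Its slope lies in $[-1/4,0]$, so the slope of $\Lambda_i$ lies in $(-1,-3/4]$. By Section 2.2, $K$ defines a lottery on at most $2n+1$ points. A rightmost agent has $g_i\equiv0$, and the mirror statement holds for a leftmost agent, so $K\ge\frac34M$.

**Example 1.** Take a singleton group at $-1$, and a second group with one agent at $0$ and many agents at $1$. Without surcharges, the lottery would choose $0$ with probability $3/4$ and each of $\pm3$ with probability $1/8$. The agent at $0$ creates the surcharge $-t/4$. This replaces the mass at $-3$ by mass $(1-\varepsilon)/8$ at $0$ and mass $\varepsilon/8$ at $-3/\varepsilon$. The expected costs in the second group do not change, so its members gain nothing by removing the surcharge.

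For $u<r$, let $X=(u-\ell)/(r-u)$ and $\psi(X)=\varphi(X)-X\varphi'(X)$. Then
$$g_i(\ell)=h_i\varphi(X),\qquad g_i(u)=h_i\psi(X).\tag{1}$$
Here $\psi(X)=0$ for $X\le1$, and $\psi(X)=\frac32(1-X^{-2})$ for $X\ge1$.

**Lemma 2.** *(a) $\Lambda_i(t)\le\frac34M(t)$ for all $t\ge x_i$. (b) $K(t)\le\frac34IIF_2(t)$ for all $t\in[\ell,r]$.*

*Proof.* Let $u=x_i$. If $h_i=0$, then $\Lambda_i\le\frac34M$ everywhere, so assume $h_i>0$.

(a) Since $\psi(X)\le3(X-1)^+$ and $h_i\le(r-u)/4$,
$$\Lambda_i(u)\le\tfrac34(r-u)\max\{1,X\}=\tfrac34M(u).$$
The slope of $\Lambda_i$ is at most $-3/4$ and that of $\frac34M$ is at least $-3/4$, so the inequality persists to the right of $u$.

(b) On $[\ell,r]$ we have $|t-o|\le M(t)/2$. By symmetry, part (a) and Lemma 1, it remains to bound $\Lambda_i(t)$ for $\ell\le t<u$. For such $t$,
$$0\le g_i(t)\le g_i(\ell)\le\tfrac32h_i\le\tfrac34\xi_i.$$
Also $minc_j(t)\le u-t$, so every $k\in G_j$ satisfies $|x_k-t|-minc_j(t)\ge(x_k-u)^+$. Average over $G_j$ and add $maxc_j(t)\ge\max_{k\in G_j}x_k-t$. This gives $IIF_2(t)\ge r-t+\xi_i\ge\frac43\Lambda_i(t)$. ∎

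**Proposition 1.** *$\varepsilon$-SM is strategyproof.*

*Proof.* Consider an agent with true location $t$. If her truthful cost is $\frac34M(t)$, she cannot gain, because $K\ge\frac34M$ on every profile and she cannot lower $M(t)$.

Otherwise, by symmetry, her cost is $\Lambda_i(t)>\frac34M(t)$ for some $i$. Then $h_i>0$, and Lemma 2(a) gives $\ell\le t<u<r$, where $u=x_i$. In particular, she is not agent $i$. For fixed $u$, the line $\Lambda_i$ depends only on $B=\xi_i+r$, on $r$, and on $\ell$. Since $t<u$, her misreport decreases neither $B$ nor $r$. We change the three parameters in turn and show that $\Lambda_i(t)$ never decreases.

*Increasing $B$.* This cannot decrease $h_i$. By (1), $g_i(t)$ is $h_i$ times a nonnegative factor that does not depend on $B$.

*Increasing $r$ with $B$ fixed.* Almost everywhere, $dh_i/dr\ge-1/2$ and $dX/dr=-X/(r-u)$. Hence, for $\chi\in\{\varphi,\psi\}$,
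$$\frac{d}{dr}\big(h_i\chi(X)\big)\ge-\frac{\chi(X)}2-\frac{X\chi'(X)}4\ge-\frac34 .$$
The last step is immediate for $X<1$, and it is an equality for both functions when $X>1$. The term $\frac34(r-t)$ grows at rate $3/4$. By (1), $\Lambda_i$ therefore does not decrease at $\ell$ or at $u$, and hence not at $t$.

*Changing $\ell$ to $\ell'$.* By concavity, the tangent at $\ell'$ is at least the tangent at $\ell$ at the point $\ell$. This settles the case $t=\ell$. If $t>\ell$, then another agent reports $\ell$, so $\ell'\le\ell$. The new tangent then also has at least the old slope, so it is no lower at $t$.

The new cost curve is at least the new $\Lambda_i$, so the agent does not gain. ∎

All three mechanisms commute with translation, scaling and reflection, and they are optimal when $\ell=r$. In the rest of this section we take $\ell=-1$ and $r=1$. We let $s\in[-1,1]$ be an optimal location for the objective $\Phi$ under discussion, and put $V=\Phi(s)\ge1+|s|$.

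### 3.1 Efficient and Group-Blind Mechanisms

**Theorem 1.** *For both $IIF_1$ and $IIF_2$, RM has an approximation ratio of at most $5/2$, and WRM has an approximation ratio of at most $7/3$.*

*Proof.* Assume $s\ge0$. Lemma 1 gives $\Phi(0)\le V+3s$, $\Phi(1)\le V+3-3s$, $\Phi(-1)\le4$, and $\Phi(\pm2)=\Phi(\pm1)+1$. So the expected objective of RM is at most
$$\tfrac12(V+3s)+\tfrac14(V+7-3s)=\tfrac34V+\tfrac74+\tfrac34s\le\tfrac52V,$$
and that of WRM is at most
$$\tfrac23(V+3s)+\tfrac16(V+9-3s)=\tfrac56V+\tfrac32(1+s)\le\tfrac73V.\qquad∎$$

### 3.2 The Surcharge Mechanism

**Theorem 2.** *$\varepsilon$-SM has an approximation ratio of at most $9/4+\varepsilon$ for $IIF_2$.*

The lottery has one point of probability at least $3/4$. The difficult case is when the objective falls steeply from that point to the optimum. We will show that the group responsible for the fall then creates large surcharges, which compensate by bringing the left tail of the lottery in among the agents.

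Let $\Phi=IIF_2$ and $J(t)=4\max_i g_i(t)$. The function $J$ is nonnegative and nonincreasing. By (1) and $\varphi(X)\le X$, we have $J(-1)\le2$. Also $J(0)\le3/2$, because $g_i(0)\le0$ when $x_i\le0$, and $g_i(0)\le\frac32h_i\le\frac38$ otherwise.

Let $p$ be the point where $\max_i\Lambda_i$ and $\max_i\bar\Lambda_i$ cross. If $p>0$, then $\frac34(1-p)+\frac14J(0)\ge\frac34(1+p)$, so $p\le1/4$. By symmetry, $|p|\le1/4$.

The slope of $K$ is at most $-3/4$ to the left of $p$ and at least $3/4$ to its right. Thus $Y$ is a mixture of a variable $Y_-\le p$, the point $p$, and a variable $Y_+\ge p$, with weights $\frac18,\frac34,\frac18$. Since $8K(p)=\mathbb EY_+-\mathbb EY_-$,
$$8\,\mathbb E\Phi(Y)=6\Phi(p)+8K(p)+W_-+W_+,\tag{2}$$
where $W_-=\mathbb E[\Phi(Y_-)+Y_-]$ and $W_+=\mathbb E[\Phi(Y_+)-Y_+]$.

For $t\in[-1,p]$, the mixture gives $K(t)-K(p)=\frac34(p-t)+\frac14\mathbb E(Y_--t)^+$. Since $K=\max_i\Lambda_i$ on this interval,
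$$\mathbb E(Y_--t)^+=(1-\varepsilon)\big(J(t)-J(p)\big).\tag{3}$$

By reflection, assume $s\ge p$. Define
$$\gamma=s-p,\qquad d=V+3\gamma-\Phi(p),\qquad\sigma=V-\gamma-1-|p|,$$
$$\nu=4\gamma-6d-5\sigma-8p^+-2p^-,\qquad z=\Phi(p)+3p-2.$$
Lemma 1 gives $d\ge0$. Lemma 2(b) gives
$$\tfrac34(1+|p|)\le K(p)\le K(s)-\tfrac34\gamma\le\tfrac34(V-\gamma).\tag{4}$$
Consequently $\sigma\ge0$, and
$$(1-\varepsilon)J(p)=4K(p)-3(1-p)\le3\sigma+6p^+.\tag{5}$$

**Lemma 3.** *Suppose $x_i\le1/5$. Put $b=x_i^-$ and $T=\min\{1,2\xi_i^+/(1+b)\}$. Then $J(t)\ge T(-b-t)$ for all $t\in[-1,-b]$.*

*Proof.* Let $u=x_i$. If $u\le0$, then $4g_i(t)=T(-b-t)$. If $0<u\le1/5$, then
$$\varphi(X)=1+\frac{2u}{(1+u)^2}\ge\frac1{1-u}.$$
By (1), $4g_i(-1)\ge T$ and $g_i(0)\ge0$, and the claim follows because $g_i$ is affine. ∎

**Lemma 4.** *If $\nu>0$, then $-1\le z\le p$, and for some $\kappa\in\{0,\frac12\}$,*
$$J(-1)+\kappa J(z)\ge\nu+(1+\kappa)(3\sigma+6p^+)+p^+.\tag{6}$$

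*Proof.* Put $e=z+1$. The definitions give $e=\nu+5d+6\sigma+12p^+>0$. Let $A$ be the right side of (6) for $\kappa=0$. Then $A\le e-5p^+$.

*Step 1: the worst group at $p$.* Fix a group attaining $\Phi(p)$ and omit its index. Below, $\operatorname{avg}$ denotes an average over the locations $x$ of its members. Let $w$ and $v$ be its leftmost and rightmost locations, and let $u$ be a location nearest to $p$. Put $a=|u-p|$ and $\eta=1-v$. The numbers
$$d_1=avgc(s)-avgc(p)+\gamma,$$
$$d_2=maxc(s)-maxc(p)+\gamma,$$
$$d_3=minc(p)-minc(s)+\gamma$$
are nonnegative and sum to at most $d$. Put $\gamma_0=\gamma-d_3$. Since $\nu>0$, we have $d<2\gamma/3$, $\gamma_0>0$ and $2p\le\gamma_0$.

Every member is at distance at least $minc(s)=a+\gamma_0$ from $s$. Let $\theta$ be the fraction of members to the left of $s$, and put $\lambda=1-2\theta$. Each such member has $|x-s|-|x-p|+\gamma\ge2\gamma_0$, so
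$$2\theta\gamma_0\le d_1.\tag{7}$$
As $d_1<\frac23\gamma-d_3\le\frac23\gamma_0$, this gives $\theta<1/3$. Members to the right of $s$ satisfy $x\ge p+a+2\gamma_0$. Hence $u$ lies to the left of $s$, and $u\le s-\gamma_0\le p+d$.

If $maxc(p)=p-w$, then $d_2\ge2\gamma$, which is impossible. So $maxc(p)=v-p$. From $s-w\le maxc(s)=v-p-\gamma+d_2$ we get
$$1+w\ge\eta+2\gamma_0+2p-d_2.\tag{8}$$
We also get
$$e=avgc(p)-a-\eta+2p\le1+p-a.\tag{9}$$
Thus $z\le p$. Moreover, $1+p\ge e>5d+12p^+$ implies $w\le u<1/5$, so Lemma 3 applies to the members at $w$ and $u$. With $D=\min\{1,1+u\}$, we have
$$1+p-a\le D+p^+,\qquad A\le D.\tag{10}$$

From now on assume $J(-1)<A$, since otherwise (6) holds with $\kappa=0$.

*Step 2: the leftmost member.* Let $\xi,b,T$ belong to a member at $w$, so that $\xi=\operatorname{avg}x-w-\eta$. We have
$$\operatorname{avg}x\ge p+avgc(p)-2\theta(p-w)^+.$$
Use (9), and note that $a=w-p$ if $w>p$. This gives
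$$\xi\ge e-2p+\lambda(p-w)^+\ge e/2+\lambda b,$$
where the last step uses $(p-w)^+\ge b-p^-$ and $e\ge4p^+$.

If $w\ge0$, then Lemma 3 gives $J(-1)\ge\min\{1,e\}\ge A$. If $T<\lambda$, it gives
$$J(-1)\ge T(1-b)=2\xi-2bT\ge e\ge A.$$
Both contradict our assumption. Hence $w<0$ and $T\ge\lambda$, so
$$J(-1)\ge\lambda(1+w).\tag{11}$$

*Step 3: the nearest member.* Now let $\xi,b,T$ belong to a member at $u$, so that $D=1-b$. Since $TD\le J(-1)<A\le D$, we have $T<1$, and therefore $T(1+b)\ge2\xi$. Put
$$Q=\operatorname{avg}(x-p-a)^+-\eta.$$
We have $p+a-u=2(p-u)^+$, and more than half of the members lie to the right of $p+a$. So $\xi\ge Q+(p-u)^+\ge Q+T(b-p^-)$, which gives
$$T(D+2p^-)\ge2Q.\tag{12}$$
In particular, $2Q\le A+2p^-\le e-5p^++2p^-$.

Every member satisfies $|x-p|-a=(x-p-a)^++(p-a-x)^+$. The last term is at most $1+p-a$, and it vanishes for members to the right of $s$. By (9) and (10),
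$$e-2p\le Q+\theta(D+p^+).$$
Combining this with the upper bound on $2Q$ yields $2\theta D\ge e+2p^-$. Therefore $D-e\ge\lambda(D+2p^-)\ge0$. In particular $z\in[-1,-b]$, and Lemma 3 and (12) give
$$J(z)\ge T(D-e)\ge2\lambda Q.\tag{13}$$

*Step 4: adding the two bounds.* The members to the right of $s$, together with (7), give
$$Q\ge2(1-\theta)\gamma_0-\eta\ge2\gamma_0-d_1-\eta.$$
By (8), (11) and (13),
$$J(-1)+\tfrac12J(z)\ge(1-2\theta)(4\gamma_0+2p-d_1-d_2).$$
The second factor is at most $5\gamma_0$. By (7), the right side is therefore at least
$$4\gamma_0+2p-6d_1-d_2\ \ge\ 4\gamma+2p-6d\ =\ \nu+5\sigma+10p^+.$$
This implies (6) with $\kappa=1/2$. ∎

*Proof of Theorem 2.* By (2) and (4), $8\,\mathbb E\Phi(Y)\le12V+12\gamma-6d+W_-+W_+$. Since $V\ge1$, it suffices to prove
$$W_-+W_+\le6V-12\gamma+6d+3\varepsilon.\tag{14}$$

Lemma 1 and $p\le1/4$ give $\Phi(y)+y\le3$ for all $y\le p$, so $W_-\le3$. On $[p,1]$, the function $\Phi(y)-y$ is at most the convex function $V+3|y-s|-y$, and beyond $1$ it is constant. Hence
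$$W_+\le\max\{V+3\gamma-p,\ V+2-3s\}.$$

Suppose first that $3\gamma+p\ge1$, so the first term is the maximum. From $\Phi(p)\le2+2|p|$ we get $d\ge4\gamma-1-|p|$. Then
$$6V-12\gamma+6d-W_--W_+\ \ge\ 2+5|p|+p-10\gamma+4d\ \ge\ 2(3\gamma+p-1)\ \ge\ 0,$$
which proves (14).

Otherwise $W_+\le V+2-3s$, and (14) reduces to $W_-\le3-\nu+3\varepsilon$. This is clear if $\nu\le0$, so let $\nu>0$. We claim that every $y\le p$ satisfies
$$3-\Phi(y)-y\ge(y+1)^++(y-z)^+-p^+.\tag{15}$$
For $y\le-1$, the right side is nonpositive. For $-1\le y\le\min\{z,0\}$, use $\Phi(y)\le2-2y$. For the remaining $y$, the Lipschitz bound $\Phi(y)\le z+2-3y$ makes the left side at least $(y+1)+(y-z)$. This suffices if $y\ge z$. It also suffices if $0<y<z$, because $z\le p$.

Take expectations in (15) at $y=Y_-$, keeping only the fraction $\kappa$ of the nonnegative term $(y-z)^+$. By (3), (5), $J\le2$ on $[-1,1]$, and Lemma 4,
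$$3-W_-\ge J(-1)+\kappa J(z)-3\varepsilon-(1+\kappa)(3\sigma+6p^+)-p^+\ge\nu-3\varepsilon.\qquad∎$$

## 4 Lower Bounds

We use two standard tools. First, a strategyproof mechanism is *partial group strategyproof* [Lu et al., 2010]: agents at a common location cannot lower their cost by misreporting together. This follows by moving them one at a time. Second, a *Banach limit* $\operatorname{LIM}$ is a positive, shift-invariant linear functional on bounded sequences that extends the ordinary limit.

All agents in this section have integer locations. We write $L=r-\ell$. *Normalized coordinates* map $[\ell,r]$ to $[-1,1]$ and divide costs by $L/2$. The following lemma extracts the constraint imposed by the extreme agents.

**Lemma 5.** *For all integers $\ell<r$, let $C_{\ell,r}$ be convex and 1-Lipschitz, with $0\le C_{\ell,r}\le\rho L$ on $[\ell,r]$ for a constant $\rho$. Suppose that*
$$C_{\ell-1,r}(\ell)\ge C_{\ell,r}(\ell),\qquad C_{\ell,r+1}(r)\ge C_{\ell,r}(r).\tag{16}$$
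*Then there is an even, convex, 1-Lipschitz function $c$ on $[-1,1]$ with*
$$c(0)\ge\tfrac12c(1),\qquad c(\tfrac14)\ge\tfrac58c(1).\tag{17}$$
*Moreover, $c$ satisfies every linear inequality in finitely many values that all the normalized $C_{\ell,r}$ and their mirror images satisfy up to a uniform error $O(1/L)$.*

*Proof.* For $t\in[0,L]$, put
$$H_L(t)=\operatorname*{LIM}_{\ell}\ \tfrac12\big(C_{\ell,\ell+L}(\ell+t)+C_{\ell,\ell+L}(\ell+L-t)\big).$$
Shift invariance and (16) give $H_{L+1}(L)\ge H_L(L)$. Let $\beta_L=H_L(L)-H_L(L-1)$ and $\beta=\liminf\beta_L$. Then $H_L(L)\ge\beta_2+\dots+\beta_L$.

By the Arzelà–Ascoli theorem, there is a subsequence along which $\beta_L\to\beta$ and the normalized $H_L$ converge uniformly to some $c$. This function inherits the stated linear inequalities, and $c(1)\ge2\beta$. By convexity, the slopes of $H_L$ on $[0,L-1]$ are at most $\beta_L$. Hence
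$$c(1)-c(t)\le\beta(1-t)\le\tfrac12c(1)(1-t),$$
which gives (17). ∎

Fix a large integer $k$. A group of **type** $(x,x')$ has $k$ agents at $x$ and one agent at $x'$. In normalized coordinates, its term in $IIF_2(y)$ is within $2/k$ of
$$F_{x,x'}(y)=|y-x|+\big|\,|y-x|-|y-x'|\,\big|,$$
uniformly in $y\in\mathbb R$. We use three test functions:
$$\Psi_0(y)=3+3|y|-|y+1|-|y-1|,$$
$$\Psi_1(y)=\tfrac94-|y|+3|y-\tfrac14|-|y-1|,$$
$$\Psi_2(y)=\tfrac{11}4-\tfrac12|y+1|-\tfrac12|y|+3|y-\tfrac14|-|y-1|.$$
Their expectations are affine expressions in values of the cost curve. Comparing linear pieces shows the following.

- $\Psi_0=\max\{F_{-1,1},F_{1,-1}\}$.
- $\Psi_1$ equals $F_{1,0}$ on $(-\infty,\frac14]$ and $F_{-3/4,1}$ on $[\frac14,\infty)$.
- $\Psi_2(y)$ equals $F_{1,-1}(y)$ for $y\le-1$, equals $F_{1,y}(y)$ for $-1\le y\le0$, and equals $\Psi_1(y)$ for $y\ge0$.

We also need two upper bounds, both immediate from the definition of $F$.

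**(U0)** For $w\in[-1,1]$, the types $(w,w)$ and $(w,\pm1)$ have $F(0)\le1$.

**(U1)** We have $F(\frac14)\le\frac54$ for the types $(w,w)$ and $(w,-1)$ with $w\in[-1,1]$, for $(w,1)$ with $w\in[-\frac34,1]$, and for $(1,w)$ with $w\in[-1,0]$.

In each proof below, $\rho<\infty$ is the ratio of the given mechanism. By Lemma 1, its cost curves are at most $\rho L$ on $[\ell,r]$.

### 4.1 Ex Post Efficient Mechanisms

**Theorem 3.** *For both $IIF_1$ and $IIF_2$, every ex post efficient strategyproof mechanism has an approximation ratio of at least $5/2$, and every strategyproof mechanism has a ratio of at least $2$. Two groups of unbounded size suffice.*

*Proof.* Let $C_{\ell,r}$ be the cost curve on two groups of types $(\ell,r)$ and $(r,\ell)$. Partial group strategyproofness gives (16). In normalized coordinates, either objective has optimum $1$ and is at least $\Psi_0-2/k$ everywhere. So the function $c$ of Lemma 5 satisfies
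$$3+3c(0)-2c(1)\le\rho+O(1/k).\tag{18}$$
Efficiency means that $C_{\ell,r}(\ell)+C_{\ell,r}(r)=L$, so $c(1)=1$. By (17), the left side of (18) is then at least $5/2$. Without efficiency, $2c(0)\ge c(1)$ and $c(0)\ge c(1)-1$ make it at least $2$. Let $k\to\infty$. ∎

### 4.2 Unrestricted Mechanisms

**Theorem 4.** *Every strategyproof mechanism has an approximation ratio of at least $9/4$ for $IIF_2$, in the worst case over all numbers of agents and groups.*

*Proof.* We construct a background population whose presence prevents the mechanism from reacting usefully to new groups.

*Step 1: lists of types.* All groups will have $k+1$ members. Permuting the groups uniformly at random before running the mechanism preserves strategyproofness and the ratio. We may thus assume that the lottery depends only on the number of groups of each type.

For a list $\pi=(\tau_1,\dots,\tau_q)$ of types, let $K^{n_1,\dots,n_q}$ be the cost curve when entry $\tau_i$ contributes $n_i\ge1$ groups. Define
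$$C_\pi(t)=\operatorname*{LIM}_{n_q}\cdots\operatorname*{LIM}_{n_1}K^{n_1,\dots,n_q}(t).$$
This function is convex and 1-Lipschitz, and it inherits every linear inequality that holds for all these curves. It obeys two rules.

**(R1)** *Deleting an entry that already occurs earlier in the list does not change $C_\pi$.* Indeed, if $\tau_i=\tau_j$ with $i<j$, the curve depends on $n_i$ and $n_j$ only through their sum. The limit over $n_i$ removes $n_j$ by shift invariance.

**(R2)** *Changing some coordinates of entries from $t$ to $t'$ does not decrease $C_\pi(t)$.* This is partial group strategyproofness.

*Step 2: inserting a type.* Suppose that an initial segment of $\pi$ contains $(t,t)$ for every integer $t\in[\ell,r]$. Fix a position after that segment. For integers $x,x'\in[\ell,r]$, let $C[x,x']$ be the function obtained by inserting $(x,x')$ there. We claim:

**(R3)** *$C[x,x'](t)\ge C_\pi(t)$ for all integers $t\in[\ell,r]$, with equality at $t=x$ and at $t=x'$.*

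By (R1), $C[t,t]=C_\pi$ for every such $t$. Applying (R2) twice gives
$$C_\pi(x')=C[x',x'](x')\le C[x,x'](x')\le C[x,x](x')=C_\pi(x').$$
So equality holds at $x'$, and in the same way at $x$. Applying this to the type $(x,t)$, and then using (R2), gives $C_\pi(t)=C[x,t](t)\le C[x,x'](t)$.

*Step 3: the background.* Let $\pi_{\ell,r}$ consist of four consecutive blocks, where $w$ runs through the integers in increasing order:

1. $(\ell,\ell),(r,r)$;
2. $(w,w)$ for $\ell\le w\le r$;
3. $(w,r)$ for $\ell+L/8\le w\le r$;
4. $(w,\ell)$ for $\ell\le w\le r-L/8$.

We check that $C_{\ell,r}=C_{\pi_{\ell,r}}$ satisfies (16). By (R3), deleting block 4 leaves the value at $\ell$ unchanged. By (R2), replacing the first entry by $(\ell-1,\ell-1)$ does not decrease that value. By (R1), we may add another copy of this entry at the start of block 2. The list $\pi_{\ell-1,r}$ now arises by insertions into blocks 3 and 4, and by (R3) these do not decrease the value at $\ell$. The argument at $r$ is the same, except that we delete block 3 and move the second entry.

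*Step 4: two tests.* We pass to normalized coordinates, in which rounding to the grid causes errors of $O(1/L)$.

First append $(\ell,r)$ and $(r,\ell)$ to $\pi_{\ell,r}$. By (R3), the values at $\pm1$ stay fixed and the value at $0$ does not decrease. Up to $O(1/k)$, the objective is at least $\Psi_0$, and by (U0) the optimum is at most $1$. So the function $c$ of Lemma 5 satisfies (18).

Next append only $(r,\lfloor o\rfloor)$ to $\pi_{\ell,r}$. By (R3), the values at $0$ and $1$ stay fixed and the value at $1/4$ does not decrease. The new type and the first type of block 3 make the objective at least $\Psi_1$, and by (U1) the optimum is at most $5/4$, both up to $O(1/k+1/L)$. Appending $(\ell,\lceil o\rceil)$ instead gives the mirror image. Hence
$$\tfrac94-c(0)+3c(\tfrac14)-c(1)\le\tfrac54\rho+O(1/k).$$
Adding $3/4$ times (18) and using (17),
$$2\rho+O(1/k)\ \ge\ \tfrac92+\tfrac54c(0)+3c(\tfrac14)-\tfrac52c(1)\ \ge\ \tfrac92.$$
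Let $k\to\infty$. ∎

### 4.3 Group-Blind Mechanisms

**Theorem 5.** *Every group-blind strategyproof mechanism has an approximation ratio of at least $7/3$ for $IIF_2$, in the worst case over all numbers of agents and groups.*

*Proof.* The guarantee holds for every partition of the agents, so permuting the agents at random preserves it. We may thus assume that the lottery depends only on the number of agents at each location. Define $C_\pi$ as in Theorem 4, but for lists of locations, with $n_i$ agents at the $i$-th entry. Rules (R1) and (R2) still hold.

Let $C_{\ell,r}$ correspond to the list $(\ell,r,\ell,\ell+1,\dots,r)$. Moving its first or second entry outward by one, and then applying (R1), proves (16).

Banach limits ignore initial terms, so we may assume that each integer point of $[\ell,r]$ holds as many agents as we need. We evaluate the same lottery under different partitions, leaving all unused agents in singleton groups.

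Forming groups of types $(\ell,r)$ and $(r,\ell)$ gives (18), by (U0).

Alternatively, form one group of type $(\lceil\ell+L/8\rceil,r)$, and one group of type $(r,w)$ for each integer $w\in[\ell,o]$. The normalized objective is at least $\Psi_2$, and by (U1) the optimum is at most $5/4$, both up to $O(1/k+1/L)$. The mirror partition is also available. So Lemma 5 gives
$$\tfrac{11}4-\tfrac12c(0)+3c(\tfrac14)-\tfrac32c(1)\le\tfrac54\rho+O(1/k).$$
Adding $1/4$ times (18) and using (17),
$$\tfrac32\rho+O(1/k)\ \ge\ \tfrac72+\tfrac14c(0)+3c(\tfrac14)-2c(1)\ \ge\ \tfrac72.$$
Let $k\to\infty$. ∎

## 5 Conclusion

For $IIF_2$, randomizing between efficient locations lowers the best strategyproof ratio from $4$ to $5/2$. Allowing dominated locations lowers it to $7/3$, and also using the groups lowers the infimum to $9/4$.

The last two improvements are a form of leveling down. An agent at $x_i$ has expected cost $\frac12M(x_i)$ under RM, $\frac23M(x_i)$ under WRM, and at least $\frac34M(x_i)$ under $\varepsilon$-SM. Each improvement in the worst-case guarantee thus makes every agent worse off in expectation, unless all agents share one location. A planner who finds this unacceptable should impose efficiency separately, in which case RM is optimal for both objectives.

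We have not determined the unrestricted ratio for $IIF_1$, which lies in $[2,7/3]$. For $IIF_2$, it remains open whether $9/4$ is attained exactly and whether a bounded number of groups permits a better ratio.
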